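# A Correlation Ceiling for Lower-Left Partial AUC: Sharp Limits on Tracking Recall@K under Random Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-Left Partial AUC (LLPAUC) adds a cap on the true positive rate to one-way partial AUC (OPAUC) in order to correlate better with Top-K metrics. We determine how large that correlation can be. For uniformly random rankings of $n$ items and $2\le K\le 2n/3$, we find the exact maximum Pearson correlation between Recall@K and any top-weighted pairwise metric, a class that contains every mixture of LLPAUC windows. The maximum tends to $2\sqrt2/3\approx0.943$ when $K\to\infty$ and $K/n\to0$. If at most half the items are positive and $K\le n/2$, OPAUC alone comes within $O(1/K)$ of it.

We then let the positives have independent ranks with an arbitrary common law, and measure recall with filtered ranks. Here a single OPAUC window is exactly optimal in the class. Over concave ROC curves with recall at most $r<2/3$, a window of about $3K/2$ negatives is the unique maximin metric.

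Finally, in the uniform model with the same two restrictions, two-way partial AUC reaches correlation tending to one as the expected number of hits grows.

## 1 Introduction

A recommender is judged by its first $K$ items, but it is usually trained on a more tractable metric. The value of that metric depends on how closely it follows Recall@K.

Partial AUC metrics are natural candidates. OPAUC keeps only the highest-scored negatives. Shi et al. [1] introduced LLPAUC, which also keeps only the highest-scored positives. They gave worst-case bounds on Recall@K and estimated Pearson correlations over uniformly random rankings. Their largest estimate exceeded 0.8 and occurred with both constraints present, which they read as evidence that LLPAUC correlates with Recall@K more strongly than OPAUC. They also set aside two-way partial AUC (TPAUC) as poorly aligned with Top-K metrics, and left a fuller comparison of partial AUCs open.

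In this work we ask how far the correlation can be raised by tuning the window, softening its boundary, or mixing windows. All these designs meet one ceiling, and OPAUC essentially reaches it. At the list sizes simulated in [1] and $K\in\{20,50,100\}$, none of them beats OPAUC by more than 0.0005.

The difficulty is that the cap makes the metric nonlinear, and the class of possible weights is large. We show that every metric in the class has a linear part with a *convex* position discount. Recall@K has a step discount, and the best convex approximation to a step is a hinge, which is the discount of OPAUC.

Our contributions are the following.

- **An exact ceiling.** For uniform rankings and $2\le K\le2n/3$, we find the largest correlation of a top-weighted metric with Recall@K. OPAUC is within $O(1/K)$ of it when $n^+\le n^-$ and $K\le n/2$ (Theorems 1 and 2).
- **Optimality of OPAUC.** For i.i.d. positive ranks and filtered recall, the cap never increases the best attainable correlation. We also solve the maximin problem over concave ROC curves with recall at most $r<2/3$ (Theorems 3 and 4).
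- **Metrics that pass the ceiling.** For uniform rankings with $n^+\le n^-$ and $K\le n/2$, TPAUC beats every LLPAUC once the expected number of hits is large (Theorem 5).

## 2 Related Work

### 2.1 Relations Between Ranking Metrics

The closest works are [1] and [2]. They give worst-case bounds and simulated correlations for LLPAUC and OPAUC respectively, but no formula or upper bound for the correlation. Hiranandani et al. [3] study surrogates for pAp@k, a special case of LLPAUC. Pu et al. [4] study quantitative relations between evaluation metrics, and Manzhos et al. [5] compute the mean and variance of AP@k under random rankings. We know of no earlier determination of the best correlation with Recall@K.

### 2.2 Partial AUC And Rank Statistics

Partial AUC over a range of false positive rates is due to McClish [6], and TPAUC to Yang et al. [7]. Rank-dependent pair weights appear in [8, 9].

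Our tools are classical. We use the projection method of Hájek [10] and the sign-change argument for convex inequalities [11]. Hinge-shaped rank scores and maximin comparisons of rank statistics appear in Gastwirth's work [12], and least-squares projection onto convex functions is studied in [13]. What we add is the convexity of the projection for all top-weighted metrics, and the sharp results that follow from it.

## 3 Preliminary

### 3.1 Task Formulation

A user has $n^+\ge1$ positive and $n^-\ge1$ negative items, ranked without ties. Let $n=n^++n^-$, and let $y_m$ indicate that position $m$ holds a positive. With $S_m=y_1+\dots+y_m$, we have Recall@K $=S_K/n^+$ and Precision@K $=S_K/K$. Throughout, $K\ge2$.

Let $a_j$ be the number of positives ahead of the $j$-th negative. Let $J_l$ be the number of negatives ahead of positive item $l$, so that $a_j=\#\{l:J_l<j\}$. We use two models.

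- **Model U.** The ranking is a uniformly random permutation. This is the model simulated in [1].
- **Model I.** The $J_l$ are independent with a common law $\nu$ on $\{0,\dots,n^-\}$. This holds when the negative scores are fixed and the positive scores are i.i.d. A nonincreasing $\nu$ corresponds to a concave expected ROC curve.

In Model I the target is the *filtered* hit count $H=\#\{l:J_l<K\}$, in which each positive competes only with negatives. We write $r(\nu)=\Pr[J_1<K]$ for the expected filtered recall and assume $0<r(\nu)<1$. Proposition 1 compares $H$ with $S_K$.

Correlation with a constant is defined to be zero. Writing $x_+=\max(x,0)$, we will repeatedly use

$$\min_{t\ge0}\operatorname{Var}(Y-tX)=\bigl(1-\operatorname{Corr}(X,Y)_+^2\bigr)\operatorname{Var}Y.\tag{1}$$

### 3.2 Partial AUC And Top-Weighted Metrics

A *pairwise metric* awards $W(i,j)$ when the $i$-th positive precedes the $j$-th negative:

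$$M=\sum_{j=1}^{n^-}\sum_{i=1}^{a_j}W(i,j).$$

It is **top-weighted** if $W$ is nonnegative and nonincreasing in each argument. We omit normalizing constants, which do not affect correlation.

Put $A=\alpha n^+$, $B=\beta n^-$ and $\chi_x(i)=\min\{1,(x-i+1)_+\}$. Then LLPAUC$(\alpha,\beta)$ has $W(i,j)=\chi_A(i)\chi_B(j)$. OPAUC$(\beta)$ is the case $A=n^+$, namely

$$O_B=\sum_l(B-J_l)_+,\qquad 0<B\le n^-.$$

These metrics and all their nonnegative combinations are top-weighted. Up to affine changes, so are the metrics of [8, 9], reciprocal rank and untruncated NDCG.

TPAUC is $\sum_{j\le B}(a_j-A)_+$ for integers $A$ and $B$. It is not top-weighted when $1\le A<n^+$.

## 4 When Top-Weighted Metrics Meet Recall@K

**The ceiling.** Define

$$(\varepsilon_K,\ b_K)=\begin{cases}\left(\dfrac{K^2-1}{9K^2-1},\ \dfrac{3K-1}{2}\right),&K\text{ odd},\\[3mm] \left(\dfrac{3K^2-4}{27K^2-12},\ \dfrac{3K-1}{2}-\dfrac1{3K}\right),&K\text{ even},\end{cases}$$

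and

$$\Phi_K(r)=\sqrt{1-\frac{\varepsilon_K}{1-r}}.$$

We have $1/12\le\varepsilon_K<1/9$ and $\varepsilon_K=1/9-O(K^{-2})$. Hence $\Phi_K(r)\to2\sqrt2/3$ as $K\to\infty$ and $r\to0$. All implied constants in this paper are absolute.

### 4.1 Uniform Rankings

**Theorem 1.** *In Model U with $K\le2n/3$,*

$$\max_{M\ \text{top-weighted}}\operatorname{Corr}(M,\mathrm{Recall@}K)=\Phi_K(K/n).$$

**Theorem 2.** *In Model U with $K<n$, for every integer $1\le B<n^-$,*

$$\operatorname{Corr}(O_B,\mathrm{Recall@}K)\ge D\sqrt{\frac{\Gamma K}{V(1-K/n)}},\tag{2}$$

*with equality when $B\ge K-1$. Here*

$$D=B-\frac{n^-(K-1)}{2(n-1)}-\frac{B(B+1)}{2(n^-+1)},\qquad \Gamma=\frac{(n-1)(n^-+1)(n^-+2)}{n(n+1)n^-},$$

$$V=\frac{B(B+1)(2B+1)}6-\frac{B^2(B+1)^2}{4(n^-+1)}.$$

*If $n^+\le n^-$ and $K\le n/2$, then $B=\lfloor3Kn^-/(2n)\rfloor$ gives correlation at least $\Phi_K(K/n)-O(1/K)$.*

The proofs are in Appendices D and E. Two consequences follow.

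- In the last regime of Theorem 2, the cap can add only $O(1/K)$ to the correlation. The window to use is $\beta\approx3K/(2n)$, rather than the $K/n^-$ suggested by the worst-case bounds.
- Averaging over users does not remove the gap. Draw two independent uniform rankings per user, and compare the two resulting systems by their average scores. By the bivariate central limit theorem, $M$ and Recall@K disagree with limiting probability $\arccos(\operatorname{Corr})/\pi$. At correlation $2\sqrt2/3$ this is 10.8%.

### 4.2 Rankings of Arbitrary Quality

**Theorem 3.** *In Model I, let $\nu$ be arbitrary and let $M$ be top-weighted.*

*(a) If $\operatorname{Corr}(M,H)>0$, then some real $B\in(0,n^-]$ satisfies $\operatorname{Corr}(O_B,H)\ge\operatorname{Corr}(M,H)$. The inequality is strict if $\nu$ has full support and $M$ is an LLPAUC with $1\le A<n^+$.*

*(b) Give each positive a mark $\xi_l\in\{0,1\}$ so that the pairs $(J_l,\xi_l)$ are i.i.d. There is a nonnegative combination $P$ of OPAUCs, depending only on $M$ and $\nu$, such that*

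$$\operatorname{Corr}(P,Y)\ge\operatorname{Corr}(M,Y)$$

*for every target $Y=\sum_l\varphi(J_l,\xi_l)$ with $\operatorname{Corr}(M,Y)>0$.*

**Noisy feedback.** In part (b), let $\xi_l$ record whether an observed positive is genuine, and let $Y$ be the filtered hit count or DCG@K of the genuine positives. The noise may depend on rank in any way, including the pattern assumed in [1], where noisy positives rank low. Even then, weighting the negatives alone correlates at least as well as any cap.

The window in Theorem 3(a) depends on $\nu$. The next result identifies the best metric when $\nu$ is unknown.

**Theorem 4.** *In Model I, let $K/(n^-+1)\le r<2/3$. Let $\mathcal V_r$ be the set of nonincreasing laws $\nu$ with $r(\nu)\le r$. Then*

$$\max_{M\ \text{top-weighted}}\ \inf_{\nu\in\mathcal V_r}\operatorname{Corr}_\nu(M,H)=\Phi_K(r).$$

*Up to positive scaling, the only maximizer is the OPAUC $O_{b_K}$.*

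Filtered and ordinary recall are interchangeable when precision is small.

**Proposition 1.** *In Model I with nonincreasing $\nu$, put $r=r(\nu)$ and $\eta=n^+r/K$. Every pairwise metric $M$ satisfies*

$$|\operatorname{Corr}(M,H)-\operatorname{Corr}(M,\mathrm{Recall@}K)|\le6\sqrt{\eta/(1-r)}.$$

The proofs are in Appendices F, G and H.

### 4.3 Windows Away from the Corner

**Theorem 5.** *In Model U, let $n^+\le n^-$ and $K\le n/2$. Put $B=\lfloor Kn^-/n\rfloor$ and $\lambda=Kn^+/n$.*

*(a) The partial AUC over the false positive range $[(B-1)/n^-,B/n^-]$, which is $a_B$, has correlation $1-O(K^{-1/2})$ with Recall@K.*

*(b) For all sufficiently large $\lambda$, some TPAUC has correlation $1-O(\lambda^{-1/3})$ with Recall@K.*

The proof is in Appendix I. For large $\lambda$, a *lower* limit on the true positive rate therefore achieves a correlation that no upper limit can. This reverses, in that regime, the comparison with TPAUC suggested in [1].

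## 5 Method

The ceiling and the optimality of OPAUC follow from three steps. Let $g(x)=\mathbb I[x<K]$ for integers $x\ge0$. Then $S_K=\sum_mg(m-1)y_m$ and $H=\sum_lg(J_l)$.

**Step 1: extracting the linear part.**

**Lemma 1** (Proof in Appendix A). *Let $M$ be a pairwise metric.*

*(a) In Model U, let $Z_m$ count the positives among the first $m$ entries of a uniform arrangement of $n^+-1$ positives and $n^--1$ negatives. Put*

$$c_m=\mathbb E\,W(Z_{m-1}+1,\ m-Z_{m-1}),\qquad P=\sum_{m=1}^{n-1}c_mS_m.$$

*Then $M-P$ is uncorrelated with every $y_m$.*

*(b) In Model I, let $a'_j=\#\{l\ge2:J_l<j\}$. Put*

$$c_j=\mathbb E\,W(a'_j+1,\ j),\qquad P=\sum_{j=1}^{n^-}c_ja_j.$$

*Then $\mathbb E[M-P\mid J_l]$ is constant for every $l$.*

*With $w(x)=\sum_{k>x}c_k$, we have $P=\sum_mw(m-1)y_m$ in (a) and $P=\sum_lw(J_l)$ in (b). If $M$ is top-weighted, then $c$ is nonnegative and nonincreasing, so $w$ is convex and nonincreasing.*

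**Step 2: replacing a convex discount by a hinge.**

**Lemma 2** (Proof in Appendix B). *Let $w$ be convex and nonincreasing on $\{0,\dots,L\}$, where $L\ge K$. Some nonincreasing affine function $\ell$ satisfies $|g-\ell_+|\le|g-w|$ at every point.*

**Step 3: finding the saddle point.** Set

$$N=\lfloor3K/2\rfloor,\qquad s=\frac{6K(N-K)}{N(N^2-1)},\qquad w^*(x)=s(b_K-x)_+.$$

**Lemma 3** (Proof in Appendix C). *The residual $e=g-w^*$ vanishes for $x\ge N$, and $\sum_xe(x)^2=K\varepsilon_K$. Moreover:*

*(a) Every convex $w$ satisfies*

$$\sum_{x<N}(g-w)^2\ge K\varepsilon_K+\sum_{x<N}(w-w^*)^2.$$

*(b) Every nonincreasing $\nu\ge0$ satisfies*

$$\sum_x\nu(x)e(x)^2\le\varepsilon_K\sum_{x<K}\nu(x).$$

Thus $w^*$ is the best convex discount against a flat rank law, and a flat law is the worst monotone law for $w^*$.

## 6 Numerical Evaluation

The table evaluates Theorems 1 and 2 at $n^+=1000$ and $n^-=50000$, the sizes used in [1]. The entries are rounded values of the exact formulas.

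| $K$ | OPAUC with $B=K$ | OPAUC with $B=\lfloor3Kn^-/(2n)\rfloor$ | Ceiling for all top-weighted metrics |
|---|---|---|---|
| 20 | 0.883 | 0.94245 | 0.94292 |
| 50 | 0.878 | 0.94258 | 0.94277 |
| 100 | 0.876 | 0.94260 | 0.94270 |

Widening the OPAUC window gains about 0.06. Every further refinement within the class, including the cap, gains less than 0.0005.

A grid search can still report a maximizer with $\alpha<1$. These windows contain at most about three positives on average, so most caps are almost never reached and tie with $\alpha=1$.

## 7 Conclusion and Future Work

We determined the best correlation with Top-K recall that a top-weighted pairwise metric can achieve in two models of random rankings. OPAUC is exactly optimal for filtered recall in Model I. It is optimal up to $O(1/K)$ in Model U when $n^+\le n^-$ and $K\le n/2$. Passing the ceiling requires weights that are not top-weighted.

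These results concern correlation. They do not contradict the worst-case bounds or the training gains reported in [1], though they suggest that those gains have another cause. Three questions remain: 1) how much the cap can help when the ranks of the positives are dependent; 2) what the exact maximin value is for ordinary recall at high precision; 3) whether the rate in Theorem 5(b) is optimal.

## References

[1] W. Shi, C. Wang, F. Feng, Y. Zhang, W. Wang, J. Wu, X. He. Lower-Left Partial AUC: An effective and efficient optimization metric for recommendation. WWW 2024. arXiv:2403.00844.

[2] W. Shi et al. On the theories behind hard negative sampling for recommendation. WWW 2023. arXiv:2302.03472.

[3] G. Hiranandani, W. Vijitbenjaronk, S. Koyejo, P. Jain. Optimization and analysis of the pAp@k metric for recommender systems. ICML 2020.

[4] Y. Pu, D. Lian, E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671.

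[5] T. Manzhos, T. Ianevych, O. Melnyk. Average precision at cutoff k under random rankings: Expectation and variance. arXiv:2511.02571.

[6] D. K. McClish. Analyzing a portion of the ROC curve. Medical Decision Making, 1989.

[7] H. Yang, K. Lu, X. Lyu, F. Hu. Two-way partial AUC and its properties. Statistical Methods in Medical Research, 2019.

[8] N. Usunier, D. Buffoni, P. Gallinari. Ranking with ordered weighted pairwise classification. ICML 2009.

[9] C. Rudin. The P-norm push: A simple convex ranking algorithm that concentrates at the top of the list. JMLR, 2009.

[10] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. Annals of Mathematical Statistics, 1968.

[11] S. Karlin, A. Novikoff. Generalized convex inequalities. Pacific Journal of Mathematics, 1963.

[12] J. L. Gastwirth. Percentile modifications of two sample rank tests, JASA, 1965; On robust procedures, JASA, 1966.

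[13] P. Groeneboom, G. Jongbloed, J. A. Wellner. Estimation of a convex function: Characterizations and asymptotic theory. Annals of Statistics, 2001.

[14] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities, Chapter 3. Oxford University Press, 2013.

## A Proof of Lemma 1

**(a)** Put $\sigma^2=n^+n^-/(n(n-1))$. Then

$$\operatorname{Cov}(y_m,y_k)=\sigma^2\bigl(\mathbb I[m=k]-1/n\bigr).\tag{3}$$

Let $v_m=\operatorname{Cov}(M,y_m)/\sigma^2$. Since $\sum_m y_m$ is constant, $\sum_mv_m=0$. By (3), $M-\sum_mv_my_m$ is then uncorrelated with every $y_k$.

The events $(y_m,y_{m+1})=(1,0)$ and $(y_m,y_{m+1})=(0,1)$ each have probability $\sigma^2$. Given either event, the other $n-2$ labels form the arrangement that defines $Z$. Exchanging the two labels changes the order of exactly one pair: positive number $Z_{m-1}+1$ and negative number $m-Z_{m-1}$. Hence

$$v_m-v_{m+1}=\mathbb E[M(y_m-y_{m+1})]/\sigma^2=c_m.$$

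Summation by parts gives $\sum_mv_my_m=P+v_nn^+$, which proves (a).

**(b)** Changing $J_1$ from $j$ to $j-1$ raises $a_j$ from $a'_j$ to $a'_j+1$ and leaves every other $a_k$ unchanged. Therefore

$$\mathbb E[M\mid J_1=j-1]-\mathbb E[M\mid J_1=j]=c_j.$$

The same identity holds with $P$ in place of $M$. The other indices $l$ follow by symmetry.

Finally, $Z_{m-1}+1$ and $m-Z_{m-1}$ are nondecreasing in $m$ along every arrangement, and $a'_j$ is nondecreasing in $j$. So $c$ is nonnegative and nonincreasing for top-weighted $W$. ∎

## B Proof of Lemma 2

Replace $w$ by $w_+$, which is convex, nonincreasing and pointwise no farther from $g$. Interpolate it linearly between integers, and put $k=K-1\ge1$.

If $w(k)\ge1$, let $\ell$ pass through $(k,1)$ with slope $w(K)-w(k)\le0$. Convexity gives $\ell\le w$ everywhere, and $\ell\ge1$ on $[0,k]$.

If $w(k)<1$, let $x_0\in[0,k)$ be the smallest point with $w(x_0)\le1$. Let $\ell$ be the line that agrees with $w$ at $x_0$ and $k$. Then $w\le\ell\le1$ on $[x_0,k]$, and $\ell\le w$ elsewhere. If $x_0>0$, then $w(x_0)=1$, so $\ell\ge1$ on $[0,x_0]$.

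In both cases $\ell_+$ lies between $w$ and $1$ on $[0,k]$, and between $0$ and $w$ beyond $k$. ∎

## C Proof of Lemma 3

The least-squares line for $g$ on $\{0,\dots,N-1\}$ is

$$\ell(x)=\frac KN-s\Bigl(x-\frac{N-1}2\Bigr).$$

Its zero is $\frac{N-1}{2}+\frac{N^2-1}{6(N-K)}$. We have $N-K=N/3$ for even $K$ and $N-K=(N-1)/3$ for odd $K$, so this zero equals $b_K\in(N-1,N]$. Thus $w^*=\ell$ for $x<N$, and $w^*=0$ for $x\ge N$.

It follows that $e$ is supported on $\{0,\dots,N-1\}$ and is orthogonal there to all affine functions. Also

$$\sum_xe(x)^2=K-\frac{K^2}N-\frac{3K^2(N-K)^2}{N(N^2-1)}=K\varepsilon_K.$$

**(a)** The residual increases on $\{0,\dots,K-1\}$, is negative on $\{K,\dots,N-1\}$, and sums to zero. So $I=\{x:e(x)>0\}$ is a nonempty interval of integers.

Let $u$ be the line that agrees with $w$ at the endpoints of $I$, or a supporting line of $w$ there if $I$ is a single point. Then $w\le u$ on $I$ and $w\ge u$ off $I$, so

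$$\sum ew=\sum e(w-u)\le0.$$

Now expand the square of $g-w=e+(w^*-w)$ and use $\sum ew^*=0$.

**(b)** We first check that $e(0)^2\le\varepsilon_K$.

- For odd $K$, $|e(0)|=\frac{K-1}{3K+1}\le\frac{K+1}{3K-1}$, and $\varepsilon_K$ is the product of these two fractions.
- For even $K$, $|e(0)|=\frac{3K-2}{9K+6}$. The claim becomes $(3K-2)^3\le(9K^2-12)(3K+2)$, which holds because $(3K-2)^2\le9K^2-12$ for $K\ge2$.

Put $d=\varepsilon_Kg-e^2$. This function is concave on $\{0,\dots,K-1\}$, nonnegative at $0$, and nonpositive for $x\ge K$. Hence there is $x_1$ with $d\ge0$ up to $x_1$ and $d\le0$ afterwards. Since $\sum d=0$,

$$\sum_x\nu(x)d(x)=\sum_x\bigl(\nu(x)-\nu(x_1)\bigr)d(x)\ge0.\qquad∎$$

## D Proof of Theorem 1

**Reminder of Theorem 1.** In Model U with $K\le2n/3$, the largest correlation is $\Phi_K(K/n)$.

*Proof.* By (3),

$$\operatorname{Var}\sum_mz_my_m=\sigma^2\min_c\sum_m(z_m-c)^2.$$

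In particular $\operatorname{Var}S_K=\sigma^2K(1-K/n)$.

Let $M$ be top-weighted and $t\ge0$. Each function $tw+c$ is convex, and $N\le n$. Lemmas 1(a) and 3(a) give

$$\operatorname{Var}(S_K-tM)\ge\operatorname{Var}(S_K-tP)=\sigma^2\min_c\sum_{x<n}(g-tw-c)^2\ge\sigma^2K\varepsilon_K.$$

The upper bound follows from (1).

For attainment, take $W(i,j)=w^*(i+j-2)-w^*(i+j-1)$. It is top-weighted because $w^*$ is convex and nonincreasing. Telescoping in $j$ shows that $M$ equals $\sum_mw^*(m-1)y_m$ plus a constant. Hence $\operatorname{Var}(S_K-M)\le\sigma^2\sum e^2=\sigma^2K\varepsilon_K$. ∎

## E Proof of Theorem 2

**Reminder of Theorem 2.** OPAUC satisfies (2), and is within $O(1/K)$ of the ceiling when $n^+\le n^-$ and $K\le n/2$.

*Proof.* The numbers of positives in the $n^-+1$ gaps formed by the negatives are Dirichlet-multinomial with all parameters equal to one. Therefore

$$\operatorname{Cov}(a_j,a_k)=\tau^2\Bigl(\min(j,k)-\frac{jk}{n^-+1}\Bigr),\qquad\tau^2=\frac{n^+(n+1)}{(n^-+1)(n^-+2)}.\tag{4}$$

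Summing over $j,k\le B$ gives $\operatorname{Var}O_B=\tau^2V$.

By Lemma 1(a) and (3), every pairwise metric satisfies

$$\operatorname{Cov}(M,S_K)=\sigma^2\sum_mc_m\gamma(m),\qquad\gamma(m)=\min(m,K)-\frac{mK}n.\tag{5}$$

Let $T_B$ be the position of the $B$-th negative in the arrangement that defines $Z$. Its negative hypergeometric moments are

$$\mathbb ET_B=\frac{B(n-1)}{n^-},\qquad\mathbb E[T_B(T_B+1)]=\frac{B(B+1)(n-1)n}{n^-(n^-+1)}.\tag{6}$$

For $M=O_B$ we have $c_m=\Pr[T_B\ge m]$. Moreover

$$\sum_{m\le T}\min(m,K)\ge KT-\frac{K(K-1)}2,$$

with equality for $T\ge K-1$. Substituting into (5) and using (6) gives $\operatorname{Cov}(O_B,S_K)\ge n^+KD/n$. Equality holds when $B\ge K-1$, since $T_B\ge B$. Dividing by the standard deviations proves (2).

For the last claim, put $q=n^-/n\ge1/2$ and $\kappa=K/n\le1/2$, so that $1-9\kappa/8\ge7/16$. With $B=\lfloor3qK/2\rfloor$, the following hold up to factors $1+O(1/K)$:

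$$D=qK\Bigl(1-\frac{9\kappa}8\Bigr),\qquad V=\frac98q^3K^3\Bigl(1-\frac{9\kappa}8\Bigr),\qquad\Gamma=q.$$

The right side of (2) is therefore

$$\sqrt{1-\frac1{9(1-\kappa)}}+O(1/K)=\Phi_K(\kappa)+O(1/K).\qquad∎$$

## F Proof of Theorem 3

**Reminder of Theorem 3.** In Model I, one OPAUC matches any top-weighted metric on $H$, and a mixture of OPAUCs matches it on every additive target.

*Proof of (b).* Take $P$ from Lemma 1(b). With $c_{n^-+1}=0$, we have $P=\sum_B(c_B-c_{B+1})O_B$, a nonnegative combination.

The pairs are independent, so $\mathbb E[M-P\mid J_l,\xi_l]=\mathbb E[M-P\mid J_l]$, which is constant. Thus $M-P$ is uncorrelated with both $Y$ and $P$. This gives $\operatorname{Cov}(P,Y)=\operatorname{Cov}(M,Y)$ and $\operatorname{Var}P\le\operatorname{Var}M$, as required.

*Proof of (a).* Let $t>0$ minimize $\operatorname{Var}(H-tM)$, and put $c=\mathbb E_\nu(g-tw)$. By the same orthogonality,

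$$\operatorname{Var}(H-tM)=n^+\,\mathbb E_\nu(g-tw-c)^2+t^2\operatorname{Var}(M-P).\tag{7}$$

Apply Lemma 2 to $tw+c$, and put $Q=\sum_l\ell_+(J_l)$. Then

$$\operatorname{Var}(H-Q)\le n^+\,\mathbb E_\nu(g-\ell_+)^2\le\operatorname{Var}(H-tM)-t^2\operatorname{Var}(M-P).$$

By (1), $\operatorname{Corr}(Q,H)\ge\operatorname{Corr}(M,H)>0$, and the first inequality is strict unless $M-P$ is almost surely constant.

In particular $Q$ is not constant, so $\ell$ has negative slope and a zero $b>0$. Hence $Q$ is an increasing affine function of $O_{\min(b,n^-)}$.

For the strictness claim, place $h$ positives at $J=0$ and the rest at $J=n^-$. Under full support these configurations have positive probability. On them $P$ is affine in $h$, whereas LLPAUC equals $B\min(h,A)$, which is not affine on $\{0,\dots,n^+\}$. ∎

## G Proof of Theorem 4

**Reminder of Theorem 4.** The maximin value over $\mathcal V_r$ is $\Phi_K(r)$, and only $O_{b_K}$ attains it.

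*Proof.* The hypothesis gives $b_K\le N\le n^-$. For $\nu\in\mathcal V_r$, Lemma 3(b) yields

$$\operatorname{Var}(H-sO_{b_K})\le n^+\,\mathbb E_\nu e^2\le n^+\varepsilon_Kr(\nu)=\frac{\varepsilon_K}{1-r(\nu)}\operatorname{Var}H.$$

By (1), the correlation of $O_{b_K}$ with $H$ is at least $\Phi_K(r(\nu))\ge\Phi_K(r)$.

Conversely, let $\nu^\circ$ put mass $r/K$ on each of $0,\dots,N-1$ and spread the remaining mass evenly over $N,\dots,n^-$. This law has full support because $r<2/3$. It is nonincreasing because $r/K\ge1/(n^-+1)$. So $\nu^\circ\in\mathcal V_r$, with $r(\nu^\circ)=r$.

Let $M$ be top-weighted with positive correlation under $\nu^\circ$. Combine (7) with Lemma 3(a), noting that $g=w^*=0$ for $x\ge N$:

$$\operatorname{Var}(H-tM)\ge n^+r\varepsilon_K+n^+\,\mathbb E_{\nu^\circ}(tw+c-w^*)^2+t^2\operatorname{Var}(M-P).$$

By (1), the correlation is at most $\Phi_K(r)$.

Equality forces the last two terms to vanish. By full support, $tM-sO_{b_K}$ is then constant over all rankings. The constant is zero, since both metrics vanish when all positives come last. ∎

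## H Proof of Proposition 1

The bound is trivial for $\eta>1/4$, so assume $\eta\le1/4$. Put $F=H-S_K$, and let $F_l$ be the same quantity after deleting positive $l$. Since $F_l$ does not depend on $J_l$, the Efron–Stein inequality [14] gives

$$\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2.$$

In the ranking without $l$, let $S'$ be the number of positives in the top $K$. Let $\mathcal E$ be the event that position $K$ of that ranking holds a positive.

Reinserting $l$ changes neither count if $J_l\ge K$. Otherwise it raises $H$ by one and $S_K$ by zero or one. It does raise $S_K$ if $J_l<K-S'$ and $\mathcal E$ fails. Thus

$$(F-F_l)^2\le\mathbb I[K-S'\le J_l<K]+\mathbb I[J_l<K]\,\mathbb I[\mathcal E].$$

Since $\nu$ is nonincreasing, the first term has mean at most $r\,\mathbb ES'/K\le r\eta$. The second has mean $r\Pr[\mathcal E]$.

To bound $\Pr[\mathcal E]$, order positives with equal $J$ by index. A positive $k\ne l$ occupies position $K$ only if $J_k=L$, where $L$ counts the negatives among the first $K-1$ items of the ranking without $k$ and $l$. Here $L$ is independent of $J_k$, and

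$$\nu(L)\le\frac r{L+1},\qquad L+1\ge\max(1,K-H).$$

The mean and variance of $H$ are both at most $K/4$, so Chebyshev's inequality gives $\Pr[H>K/2]\le4/K$. Therefore

$$\Pr[\mathcal E]\le n^+r\Bigl(\frac2K+\frac4K\Bigr)=6\eta.$$

We conclude that $\operatorname{Var}F\le7\eta\,n^+r=\frac{7\eta}{1-r}\operatorname{Var}H$. The standardized versions of $H$ and $S_K$ are therefore within $2\sqrt{7\eta/(1-r)}$ of each other in $L^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

## I Proof of Theorem 5

**Reminder of Theorem 5.** In Model U with $n^+\le n^-$ and $K\le n/2$, the metric $a_B$ has correlation $1-O(K^{-1/2})$, and some TPAUC has correlation $1-O(\lambda^{-1/3})$.

Put $p=n^+/n$, $q=1-p\ge1/2$ and $\kappa=K/n\le1/2$.

*Proof of (a).* For $M=a_B$, we have $c_m=\Pr[T_{B-1}<m\le T_B]$, where $T_0=0$. The gap $G=T_B-T_{B-1}$ has the law of $T_1$. So (6) gives $\mathbb EG=(n-1)/n^-$ and $\mathbb EG^2\le8$.

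Equation (6) also gives $\mathbb ET_B=K+O(1)$. Equation (4), applied to the arrangement that defines $Z$, gives $\operatorname{Var}T_B=O(K)$.

The function $\gamma$ is 1-Lipschitz, and $\gamma(K)=K(1-\kappa)$. By (5) and the Cauchy–Schwarz inequality,

$$\operatorname{Cov}(a_B,S_K)\ge\sigma^2\,\mathbb E\bigl[G\bigl(K(1-\kappa)-|T_B-K|-G\bigr)\bigr]\ge pK(1-\kappa)-O(p\sqrt K).$$

Up to factors $1+O(1/K)$, the variances of $a_B$ and $S_K$ are $(p/q)K(1-\kappa)$ and $pqK(1-\kappa)$. This proves (a).

*Proof of (b).* Put $\mu=n^+/(n^-+1)<1$, $X_j=a_j-\mu j$ and $X^*=\max_{j\le B}|X_j|$. Both $\mu B$ and $\operatorname{Var}X_B$ are $\Theta(\lambda)$.

**Step 1: a maximal inequality.** We show that $\|X^*\|_4=O(\sqrt\lambda)$.

The variable $a_B$ is binomial$(n^+,U)$ given $U\sim\mathrm{Beta}(B,n^-+1-B)$. Its conditional fourth central moment is at most $3(n^+U)^2+n^+U$. Also $\operatorname{Var}(n^+U)\le\mu^2B$. Since $U$ has a log-concave density, its fourth central moment is at most an absolute constant times its squared variance. Together these facts give $\|X_B\|_4=O(\sqrt\lambda)$.

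Given $a_1,\dots,a_j$, the remaining gaps are exchangeable. Hence

$$\frac{n^+-a_j}{n^-+1-j}=\mu-\frac{X_j}{n^-+1-j}$$

is a martingale in $j$. As $B\le n^-/2$, Doob's inequality gives $\|X^*\|_4=O(\sqrt\lambda)$.

**Step 2: linearizing TPAUC.** Choose

$$A=\lfloor\mu B-\lambda^{2/3}\rfloor,\qquad j_0=\lfloor A/\mu\rfloor,\qquad h=B-j_0.$$

For large $\lambda$ we have $1\le A<n^+$ and $\mu h=\Theta(\lambda^{2/3})$. Write

$$\sum_{j\le B}(a_j-A)_+=hX_B+\sum_{j_0<j\le B}(X_j-X_B)+R+\text{constant},$$

where

$$R=\sum_{j\le j_0}(a_j-A)_++\sum_{j_0<j\le B}(A-a_j)_+.$$

Each term of $R$ is at most $X^*$ and vanishes unless $|\mu j-A|\le X^*$. Therefore $0\le R\le X^*(2X^*/\mu+1)$, and Step 1 gives

$$\|R\|_2/h=O\bigl(\lambda/(\mu h)\bigr)=O(\lambda^{1/3}).$$

By (4), for $j_0<j\le B$,

$$\|X_j-X_B\|_2^2\le\tau^2h\le2\mu h=O(\lambda^{2/3}).$$

So TPAUC divided by $h$ differs from $X_B$, after centering, by $O(\lambda^{1/3})$ in $L^2$. The angle between these two variables is thus $O(\lambda^{-1/6})$.

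By (a), the angle between $X_B$ and the centered $S_K$ is $O(K^{-1/4})$, and $K\ge\lambda$. The triangle inequality for angles gives correlation $1-O(\lambda^{-1/3})$. ∎
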